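# Multiple-Access Channel with Independent Sources: The Worst-Case Exponent Loss of $k$ Message Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much error exponent can be lost when $m\ge2$ independent memoryless sources are sent over a discrete memoryless multiple-access channel and each user has only $k$ message classes, with one codeword distribution per class. The worst-case factor, over all sources and channels with finite alphabets, equals the value of an elementary rounding problem. The same factor governs the random-coding exponent and the reliability function, and the converse allows arbitrary partitions and codeword distributions. The factor is $1+2/k$ for two users and $m+1$ for one class. In all other cases it is evaluated to within an additive one, and for fixed $k$ it is of order $m^{1/k}$. Thus $\Theta(\log m)$ classes are necessary and sufficient to guarantee a fixed fraction of the exponent, whereas two classes attain the best random-coding exponent of a single user. Finally, an example with binary sources and inputs is given in which no fixed number of classes is optimal.

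## I. Introduction

Over a single-user channel, the error exponent of joint source-channel coding can exceed that of separate coding [1], [2], by a factor of at most two [3]. Csiszár's construction [2] uses one codeword distribution for each source type. Tauste Campo et al. [4] proved that two classes of messages, separated by a probability threshold, give the same random-coding exponent, and a similar result holds for the expurgated exponent [5]. More classes can help a suboptimal decoder, whose loss Bocharova et al. [6] bound by quantizing the source rate.

For the multiple-access channel (MAC) with two independent sources, Farkas and Kói [7] let the codeword distributions vary with the source types. Rezazadeh, Font-Segura, Martinez and Guillén i Fàbregas [8] used two classes per user. In their example the second class raises the exponent by $6.875\%$, against $0.75\%$ in the single-user example of [4]. Their scheme was later extended to correlated sources [9] and to more users and classes [10]. We know of no result that says how large the gain from classes can be on the MAC, or how many classes are needed to collect it.

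This work answers both questions for independent sources, in the worst case over all finite alphabets. With two users, the second class can multiply the exponent of [8] by a factor arbitrarily close to $3$, and a third class by a factor arbitrarily close to $2$. No number of classes can exceed these factors. With $m$ users, the worst-case loss of $k$ classes is a number $\Gamma(m,k)$ that is of order $m^{1/k}$ for fixed $k$. This loss is due neither to i.i.d. codewords nor to the bounding technique: we prove it by bounding from below the error probability of every $k$-class ensemble.

## II. System Model

### A. Definitions and Notation

Logarithms are to base 2, and $[x]^+=\max\{x,0\}$. Bold letters denote sequences of length $n$, and underlined letters denote tuples indexed by the users $\nu=1,\dots,m$, where $m\ge2$. For a set $\tau$ of users, $x_\tau=(x_\nu)_{\nu\in\tau}$, and $\tau^c$ is the complement of $\tau$.

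A *system* consists of independent memoryless sources $P_\nu$ with full support on finite alphabets $\mathcal U_\nu$, and a memoryless MAC $W(y|\underline x)$ with finite alphabets. User $\nu$ maps its message $\mathbf u_\nu\in\mathcal U_\nu^n$ to a codeword in $\mathcal X_\nu^n$. The receiver applies the maximum a posteriori (MAP) rule, and errs if any message is wrong. The reliability function $E^\star$ is the supremum, over sequences of codes with error probabilities $\epsilon^n$, of $\liminf_n-\frac1n\log\epsilon^n$.

For input distributions $\underline Q$ and nonempty $\tau$, let $Q_\tau=\prod_{\nu\in\tau}Q_\nu$ and

$$E_{0,\tau}(\rho,\underline Q)=-\log\sum_{x_{\tau^c},y}Q_{\tau^c}(x_{\tau^c})\Big(\sum_{x_\tau}Q_\tau(x_\tau)W(y|\underline x)^{\frac1{1+\rho}}\Big)^{1+\rho},\tag{1}$$

$$E_{\rm r}(\underline R,\underline Q)=\min_{\tau\ne\emptyset}\max_{\rho\in[0,1]}\Big\{E_{0,\tau}(\rho,\underline Q)-\rho\sum_{\nu\in\tau}R_\nu\Big\}.\tag{2}$$

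The function $E_{\rm r}$ is nonnegative and non-increasing in each rate.

### B. Message-Dependent Random Coding

A *$k$-class ensemble* consists of $m$ random codebooks, independent of each other and of the sources, such that the codewords of each user have at most $k$ different marginal distributions on $\mathcal X_\nu^n$. Messages whose codewords have the same distribution form a *class*. The decoder knows the codebooks. We write $\bar\epsilon^n$ for the average error probability, and $E_k^\star$ for the supremum of $\liminf_n-\frac1n\log\bar\epsilon^n$ over sequences of $k$-class ensembles.

The classes and distributions may change with $n$, and the codewords of one user may be dependent. The definition therefore covers constant-composition and cost-constrained ensembles, with or without a time-sharing sequence. It also covers any fixed code preceded by a random permutation of each class.

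The ensembles of [8] are a special case. An *assignment* $q$ maps each distribution $V$ on $\mathcal U_\nu$ to a distribution $q_\nu(V)$ on $\mathcal X_\nu$. In its ensemble, every message of type $V$ independently receives a codeword drawn i.i.d. from $q_\nu(V)$. By Lemma 3 in Appendix E, this ensemble achieves

$$E(q)=\inf_{\underline V}\Big\{\sum_\nu D(V_\nu\|P_\nu)+E_{\rm r}\big((H(V_\nu))_\nu,(q_\nu(V_\nu))_\nu\big)\Big\}.\tag{3}$$

A message of type $V$ has probability $2^{-n\ell_\nu(V)}$, where $\ell_\nu(V)=H(V)+D(V\|P_\nu)$. We call $q$ a *threshold assignment with $k$ classes* if each $q_\nu$ is constant on the sets

$$\{V:\theta_{\nu,i-1}<\ell_\nu(V)\le\theta_{\nu,i}\},\qquad -\infty=\theta_{\nu,0}\le\dots\le\theta_{\nu,k}=\infty.\tag{4}$$

Let $E_k$ be the supremum of $E(q)$ over these assignments, and $E_\infty$ the supremum over all assignments. Then

$$E_k\le E_k^\star\le E^\star,\qquad E_k\le E_\infty\le E^\star.\tag{5}$$

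For two users with two given input distributions each, the exponent $E$ of [8, Prop. 1] is (3) optimized over two-class thresholds. The lower bound $E_{\rm L}$ of [8] is (3) for the best constant assignment. Lemma 4 verifies both facts.

### C. Single User Communication

Let $E_s(\rho)=\max_V\{\rho H(V)-D(V\|P)\}$ be Gallager's source function, and let $E_0(\rho,Q)$ be (1) for a single user. One class achieves the exponent [1, Prob. 5.16]

$$\max_{\rho\in[0,1]}\{E_0(\rho,Q)-E_s(\rho)\}.\tag{6}$$

With two classes, $E_0$ can be replaced by the concave hull of $\max_QE_0(\rho,Q)$, and further classes bring nothing [4, Cor. 1 and Th. 3]. In our notation, $E_2=E_\infty$ for a single user.

## III. Main Results

A *grid* is a set $A$ of points $0<a_1<\dots<a_k=1$, and we put $a_0=0$. For $x\in[0,1]$, let $\lceil x\rceil_A$ be the smallest point of $A$ that is at least $x$. In particular, $\lceil 0\rceil_A=a_1$. Given one grid per user, define

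$$\Lambda(\underline A)=\sup_{x_\nu\ge0,\ \sum_\nu x_\nu\le1}\ \sum_\nu\big(\lceil x_\nu\rceil_{A_\nu}-x_\nu\big),\qquad \Gamma(m,k)=1+\inf_{\underline A}\Lambda(\underline A).\tag{7}$$

Allowing grids with fewer than $k$ points does not change $\Gamma$, because adding points cannot increase $\Lambda$. Call an index tuple $\underline i$ *light* if $\sum_\nu a_{\nu,i_\nu-1}<1$. Letting each $x_\nu$ decrease to the left end of its cell shows that

$$\Lambda(\underline A)=\max_{\underline i\ \text{light}}\sum_\nu(a_{\nu,i_\nu}-a_{\nu,i_\nu-1}).\tag{8}$$

**Proposition 1.** *For all $m\ge2$ and $k\ge1$,*

$$\sup\frac{E_\infty}{E_k}=\sup\frac{E^\star}{E_k^\star}=\sup\frac{E_\infty}{E_k^\star}=\Gamma(m,k),\tag{9}$$

*where each supremum is over the $m$-user systems for which the denominator is positive and finite.*

*Proof:* Combine (5) with Propositions 3 and 4(i) below. ∎

To evaluate $\Gamma$, let $g_k(r)=1+r+\dots+r^{k-1}$ and

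$$G(x,k)=\min_{r\ge1}\Big\{r+\frac{x}{g_k(r)}\Big\}.$$

**Proposition 2.** *We have $\Gamma(m,1)=m+1$ and $\Gamma(2,k)=1+2/k$. In general,*

$$G(m,k)-1\le\Gamma(m,k)\le G(m,k).\tag{10}$$

*For fixed $k\ge2$ and $m\to\infty$,*

$$\Gamma(m,k)=(1+o(1))\,\frac{k}{k-1}\big((k-1)m\big)^{1/k}.\tag{11}$$

*For fixed $c>1$ and $m\to\infty$, the smallest $k$ with $\Gamma(m,k)\le c$ is $(1+o(1))\log m/\log c$.*

*Proof:* See Appendix A. ∎

For two classes and $m\ge4$, (10) reads $2\sqrt m-2\le\Gamma(m,2)\le2\sqrt m-1$. With 100 users, for instance, the worst-case loss of two classes is a factor between 18 and 19.

### A. A Lower Bound for the $k$-Class Exponent

The first half of Proposition 1 rounds an arbitrary scheme to $k$ classes. The idea extends the single-user comparisons in [3] and [6]. Here the quantity that is quantized is the source divergence.

**Proposition 3.** *Fix a system and grids $\underline A$. For every assignment $q$ there is a threshold assignment $q'$ with $k$ classes, in which each user employs only input distributions that it employs in $q$, such that*

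$$E(q')\ge\frac{E(q)}{1+\Lambda(\underline A)}.$$

*Moreover, $E_k^\star\ge E^\star/(1+\Lambda(\underline A))$.*

*Proof:* See Appendix B. ∎

For $k=1$, the proof of the second claim produces a separate source and channel code with a random index assignment, and every such code is a one-class ensemble. Hence the factor two of [3] becomes $m+1$ on the MAC, and this factor is sharp.

### B. An Upper Bound for the $k$-Class Exponent

We now construct the extremal systems. They depend on integers $N\ge2$, $1\le K\le N-1$ and $L\ge2N$.

All sources have the same law. With probability $2^{-NL}$ a symbol is *long*, and is then uniform on $\{0,1\}^{L^3+NL^2}$. Otherwise it is *short*, and is uniform on $\{0,1\}^{L^3}$.

A channel input is a pair $(\mu,z)$, with a *mode* $\mu\in\{0,\dots,K\}$ and a string $z\in\{0,1\}^{L^4}$. Let

$$w(\mu)=\begin{cases}\mu+1,&\mu<K,\\ N,&\mu=K,\end{cases}\qquad b(\mu)=L^3+w(\mu)L^2+NL.\tag{12}$$

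Note that $b(\mu)\le b(K)<2L^3\le L^4$.

The receiver always observes all the modes. Let $\sigma=\sum_\nu\mu_\nu$. If $\sigma\ge N$, the channel use is *overloaded* and nothing else is observed. Otherwise the channel draws a state $s\in\{0,\dots,m\}$. State $0$ has probability $2^{-(N-\sigma)L}$, and the other states are equally likely. The receiver observes $s$, together with

- the first $b(K)$ bits of $z_1\oplus\dots\oplus z_m$, if $s=0$;
- the first $b(\mu_\nu)$ bits of $z_\nu$ and the full strings of all other users, if $s=\nu\ge1$.

Each state is a linear deterministic channel in the spirit of [11]. A higher mode gives a user more rate, but makes the collision state $s=0$ more likely for everyone. Every message in a class pays for the mode needed by the rarest messages that the class must protect, and these overpayments add up across users.

**Proposition 4.** *The family above contains:*

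1. *(i) for every $m\ge2$, $k\ge1$ and $0<c<\Gamma(m,k)$, a system with $E_\infty>cE_k^\star$;*
2. *(ii) for every $m\ge2$ and $0<c<m+1$, a system with $E_2>cE_1$;*
3. *(iii) for $m=2$ and every $0<c<2$, a system with $E_3>cE_2$.*

*Proof:* See Appendix C. ∎

By Proposition 3, the two exponents of [8] always satisfy $E\le3E_{\rm L}$, and part (ii) shows that the constant $3$ is sharp. The gain of $6.875\%$ found in [8] can therefore approach $200\%$, but cannot exceed it. By part (iii), a third class can improve the fully optimized exponent of [8] by nearly $100\%$. Since $\Gamma(2,2)=2$, no number of classes can improve it by more than $100\%$.

### C. Binary Example

The systems of Proposition 4 have very large alphabets. We do not know the worst-case factor for given alphabet sizes, but a strict loss for every $k$ already occurs with binary sources and inputs. Consider the binary switching channel [12]. It has $X_1,X_2\in\{0,1\}$, and its output is $X_2$ if $X_1=0$ and an erasure if $X_1=1$.

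**Proposition 5.** *For two independent Bernoulli$(1/5)$ sources over the binary switching channel, $E^\star$ is finite and there is a constant $c>0$ such that $E_k^\star\le E^\star-c/k^2$ for every $k\ge1$.*

*Proof:* See Appendix D. ∎

In this example, $E^\star$ is attained when user 1 sends its source uncoded.

## Appendix A: Proof of Proposition 2

For $k=1$ the only grid is $\{1\}$, so $\Lambda=m$.

For the upper bound in (10), fix $r\ge1$ and give every user the grid $a_i=g_i(r)/g_k(r)$. It satisfies

$$a_i-a_{i-1}=\frac1{g_k(r)}+(r-1)a_{i-1}.$$

By (8), $\Lambda\le m/g_k(r)+r-1$. Taking $r=1$ also gives $\Gamma(2,k)\le1+2/k$.

For the reverse inequality with two users, let $\delta_\nu(x)$ be the length of the cell $(a_{\nu,i-1},a_{\nu,i}]$ that contains $x$. For $x\in(0,1)$, the cell of user 1 containing $x$ and the cell of user 2 containing $1-x$ form a light pair. Hence $\Lambda\ge\delta_1(x)+\delta_2(1-x)$. Integrating over $x$ and applying the Cauchy–Schwarz inequality,

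$$\Lambda\ge\sum_{\nu=1}^2\sum_{i=1}^k(a_{\nu,i}-a_{\nu,i-1})^2\ge\frac2k.$$

We next show that

$$\Gamma(m,k)\ge G(\eta m,k)-\eta\qquad\text{for all }\eta\in(0,1].\tag{13}$$

The case $\eta=1$ completes (10). The maximization in (8) is a multiple-choice knapsack problem, and we use its standard Lagrangian relaxation [13, Ch. 11].

Fix the grids and let $\tilde a_{\nu,i}=\min\{a_{\nu,i},\eta\}$. For $r\ge1$, call $\underline i$ *$r$-optimal* if each $i_\nu$ maximizes $\tilde a_{\nu,i}-r\tilde a_{\nu,i-1}$ over $i$. Since

$$\sum_{i=1}^kr^{k-i}(\tilde a_{\nu,i}-r\tilde a_{\nu,i-1})=\eta,$$

each maximum is at least $\eta/g_k(r)$. In particular it is positive, which forces $\tilde a_{\nu,i_\nu-1}=a_{\nu,i_\nu-1}$. Every $r$-optimal tuple thus satisfies

$$\sum_\nu(\tilde a_{\nu,i_\nu}-\tilde a_{\nu,i_\nu-1})\ge\frac{\eta m}{g_k(r)}+(r-1)\sum_\nu a_{\nu,i_\nu-1}.\tag{14}$$

For a light tuple, the left side is at most $\Lambda$.

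If some $1$-optimal tuple is light, then $1+\Lambda\ge1+\eta m/k\ge G(\eta m,k)$. Suppose that none is. For large $r$, the only $r$-optimal tuple is $(1,\dots,1)$, which is light. The values of $r$ that admit a light optimal tuple, and those that admit a non-light one, then form two nonempty closed sets covering $[1,\infty)$. By connectedness, some $r$ admits both.

Pass from one of these tuples to the other by changing one user at a time. All intermediate tuples are $r$-optimal, so we find a light and a non-light $r$-optimal tuple that differ in one user. For the non-light one, (14) is at least $G(\eta m,k)-1$. Changing one user alters the left side of (14) by at most $\eta$. Hence $\Lambda\ge G(\eta m,k)-1-\eta$, which proves (13).

For fixed $k\ge2$, the minimizer in $G(m,k)$ tends to infinity with $m$, and there $g_k(r)=(1+o(1))r^{k-1}$. The function $r+mr^{1-k}$ is minimized at $r^k=(k-1)m$. Together with (10), this gives (11).

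Finally, fix $c>1$. For any $r\in(1,c)$, we have $\Gamma(m,k)\le c$ as soon as $r^{k-1}\ge m/(c-r)$. Conversely, if $\Gamma(m,k)\le c$, then (13) gives $G(\eta m,k)\le c+\eta$. The minimizing $r$ is then at most $c+\eta$, so $\eta m\le k(c+\eta)^k$. Take logarithms in both bounds, let $m\to\infty$, and then let $r\uparrow c$ and $\eta\downarrow0$. This proves the last claim. ∎

## Appendix B: Proof of Proposition 3

Write $\Lambda=\Lambda(\underline A)$. We drop the index $\nu$ when a single user is considered.

*Assignments.* We may assume $E(q)>0$. Put $v=E(q)/(1+\Lambda)$. For each user and $1\le i\le k$, let $V^{(i)}$ maximize $H(V)$ subject to $D(V\|P)\le va_i$. In (4), take $\theta_i=H(V^{(i)})+va_i$ for $1\le i<k$, and let $q'$ equal $q(V^{(i)})$ on class $i$.

If $V$ lies in class $i$ and $x=D(V\|P)/v\le1$, then

$$H(V)\le H(V^{(i)}),\qquad a_i\le\lceil x\rceil_A.\tag{15}$$

The first inequality holds by definition when $x\le a_i$. When $x>a_i$, we have $i<k$ and $H(V)=\ell(V)-vx<\theta_i-va_i=H(V^{(i)})$. The second inequality is trivial for $i=1$. For $i>1$, it holds because $x\le a_{i-1}$ would imply $\ell(V)\le\theta_{i-1}$.

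Now take any $\underline V$, with classes $\underline i$, and put $x_\nu=D(V_\nu\|P_\nu)/v$. If $\sum_\nu x_\nu>1$, the expression in (3) exceeds $v$. Otherwise, (15) and the monotonicity of $E_{\rm r}$ give

$$E_{\rm r}\big((H(V_\nu))_\nu,(q'_\nu(V_\nu))_\nu\big)\ge E_{\rm r}\big((H(V_\nu^{(i_\nu)}))_\nu,(q_\nu(V_\nu^{(i_\nu)}))_\nu\big)\ge E(q)-v\sum_\nu\lceil x_\nu\rceil_{A_\nu},$$

where the last step evaluates (3) for $q$ at $(V_\nu^{(i_\nu)})_\nu$. Adding $v\sum_\nu x_\nu$ gives at least $E(q)-v\Lambda=v$. Hence $E(q')\ge v$.

*Arbitrary codes.* Let $0<F<E^\star$, take codes with $\epsilon^n\le2^{-nF}$ for large $n$, and put $v=F/(1+\Lambda)$. Number the messages of each user so that their probabilities satisfy $\pi_1\ge\pi_2\ge\cdots$. The sum of $1/l$ over all message numbers $l$ is at most $\kappa_n=1+n\max_\nu\ln|\mathcal U_\nu|$.

Let $l_0=0$, and let $l_i$ be the largest $l$ with $l\pi_l\ge2^{-nva_i}$. It exists for large $n$, because $\max_ll\pi_l\ge1/\kappa_n$. Define the blocks $\mathcal B_i=\{l:l_{i-1}<l\le l_i\}$.

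For $l>l_{i-1}$ we have $\pi_l\le2^{-nva_{i-1}}/l$. When $i=1$, this is simply $l\pi_l\le1$. Summing over $l$, and arguing in the same way beyond $l_k$,

$$P^n(\mathcal B_i)\le\kappa_n2^{-nva_{i-1}},\qquad P^n(l>l_k)\le\kappa_n2^{-nv}.\tag{16}$$

The average of $1/l$ over a nonempty block $\mathcal B_i$ is at most its average over $\{1,\dots,l_i\}$. Therefore, for every $l\in\mathcal B_i$,

$$\frac{P^n(\mathcal B_i)}{|\mathcal B_i|}\le\frac{\kappa_n2^{-nva_{i-1}}}{l_i}\le\kappa_n2^{nv(a_i-a_{i-1})}\pi_{l}.\tag{17}$$

Let each user independently permute each of its blocks uniformly at random, and then apply the given encoder. Messages beyond $l_k$ receive the same codeword as message 1. This is a $k$-class ensemble. The MAP decoder does at least as well as the given decoder followed by the inverse permutations, so we analyze the latter.

By (16), messages beyond $l_k$ contribute at most $m\kappa_n2^{-nv}$ to $\bar\epsilon^n$, and a tuple of blocks whose index is not light contributes at most $\kappa_n^m2^{-nv}$. Given a light tuple of blocks, the inputs of the original encoders are uniform on the product of these blocks. By (17) and (8), such a tuple contributes at most

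$$\kappa_n^m2^{nv\Lambda}\epsilon^n\le\kappa_n^m2^{-nv}.$$

There are at most $k^m$ tuples, so $E_k^\star\ge v$. Letting $F\uparrow E^\star$ completes the proof. ∎

## Appendix C: Proof of Proposition 4

Throughout, $C$ is a sufficiently large constant that depends only on $m$ and $N$.

**Lemma 1.** *The system of Section III-B satisfies $E_{K+1}\ge NL-C$.*

*Proof:* Suppose that $V$ gives total probability $t/N$ to the long symbols, where $t\in[0,N]$. Then

$$D(V\|P)\ge tL-1,\qquad H(V)\le L^3+tL^2+1\le 2L^3,\tag{18}$$

and $\ell(V)$ is an increasing affine function of $t$. Use mode $0$ if $t\le1$, and mode $\mu\ge1$ if $\mu<t\le w(\mu)$, always with uniform $z$. This is a threshold assignment with $K+1$ classes.

Fix $\underline V$, and let $\sigma$ be the sum of its modes. By (18), $\sum_\nu D(V_\nu\|P_\nu)\ge\sigma L-m$. This suffices when $\sigma\ge N$. When $\sigma<N$, (1) becomes

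$$E_{0,\tau}(\rho,\underline Q)=-\log\sum_s\mathbb P[s]\,2^{-\rho\,{\rm rk}_s(\tau)},$$

where ${\rm rk}_s(\tau)$ is the rank of the linear map from $z_\tau$ to the bits observed in state $s$.

If $\tau=\{\nu\}$, all ranks are at least $b(\mu_\nu)$. With $\rho=1$, the term in (2) is at least $b(\mu_\nu)-H(V_\nu)\ge NL-1$.

If $|\tau|\ge2$, the rank is at least $L^4$ in every state $s\ne0$. With $\rho=N/L^3$, the term in (2) is at least

$$-\log\big(2^{-(N-\sigma)L}+2^{-NL}\big)-2mN\ge(N-\sigma)L-1-2mN.$$

Adding the divergences proves the lemma. ∎

For the converse, fix any $k$-class ensemble whose length $n\ge k$ is a multiple of $NL$, and put $e=-\frac1n\log\bar\epsilon^n$. Exponents are defined by lower limits, so it suffices to bound $e$ at these lengths.

For $j\in\{0,\dots,N-1\}$, let $\mathcal S(j)$ be the set of messages whose first $n(jL+N+1)/(NL)$ symbols are long and whose other symbols are short. These messages are equally likely, and

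$$|\mathcal S(j)|=2^{n(L^3+jL^2+(N+1)L)},\qquad P^n(\mathcal S(j))\ge2^{-n(jL+N+2)}.\tag{19}$$

For each class of each user, fix one most probable mode sequence of its codeword distribution. This sequence has probability at least $N^{-n}$. For each $\nu$ and $j$, select a class of user $\nu$ that contains at least a fraction $1/k$ of $\mathcal S(j)$. Let $\alpha_\nu(j)$ and $\omega_\nu(j)$ be the averages of $\mu$ and $w(\mu)$ along the mode sequence of that class. Each function $\alpha_\nu$ takes at most $k$ values.

**Lemma 2.** *(a) If $\omega_\nu(j)\le j$ for some $\nu$ and $j$, then $e\le jL+C$.*

*(b) For every $\underline j\in\{0,\dots,N-1\}^m$, with $J=\sum_\nu j_\nu$,*

$$e\le\Big(J+\Big[N-\sum_\nu\alpha_\nu(j_\nu)\Big]^+\Big)L+C.$$

*Proof:* Fix $\underline j$. Let $M_\nu$ be the number of messages in $\mathcal S(j_\nu)$ whose codeword has the mode sequence selected for $(\nu,j_\nu)$. The variables $M_\nu$ are independent. Since $k\le2^n$ and $L\ge\log(4N)$,

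$$\mathbb E M_\nu\ge(2N)^{-n}|\mathcal S(j_\nu)|\ge2\cdot2^{n(L^3+j_\nu L^2+NL)}.\tag{20}$$

We count errors only among the $\prod_\nu M_\nu$ tuples of these messages. They all have the same overloaded channel uses and the same state distribution. Let $\mathcal F_s$ be the event that every non-overloaded use has state $s$. Given $\mathcal F_s$ and the codebooks, the output is a function of the messages.

Suppose that, given $\mathcal F_s$, the expected number of correctly decoded tuples is at most $\frac12\prod_\nu\mathbb EM_\nu$. Then at least as many are decoded wrongly on average, and (19) and (20) give

$$\bar\epsilon^n\ge\tfrac12\,\mathbb P[\mathcal F_s]\,(2N)^{-mn}\,2^{-n(JL+m(N+2))}.\tag{21}$$

First take $s=\nu\ge1$, for which $\mathbb P[\mathcal F_\nu]\ge(2m)^{-n}$. Let $nR_\nu$ be the sum of $b(\mu_\nu)$ over the non-overloaded uses. For each choice of the other users' messages, at most $2^{nR_\nu}$ tuples are decoded correctly. By (20) and independence, (21) applies whenever

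$$R_\nu\le L^3+j_\nu L^2+NL,\tag{22}$$

and it then yields $e\le JL+C$. We always have $R_\nu\le L^3+\omega_\nu(j_\nu)L^2+NL$. Setting the other entries of $\underline j$ to zero proves (a).

For (b), let $\varphi$ be the fraction of overloaded uses. If $\varphi\ge N/L$, then $R_\nu\le(1-\varphi)b(K)\le L^3+NL$. Thus (22) holds and (b) follows.

If $\varphi<N/L$, take $s=0$. At most $2^{nb(K)}\le2^{2nL^3}$ tuples are decoded correctly. Since $m\ge2$, (20) shows that (21) applies. The sum of the modes never exceeds $mN$, so

$$-\frac1n\log\mathbb P[\mathcal F_0]\le L\Big(N-\sum_\nu\alpha_\nu(j_\nu)+\varphi mN\Big)\le L\Big(N-\sum_\nu\alpha_\nu(j_\nu)\Big)+mN^2.$$

Substituting this in (21) proves (b). ∎

*Part (i).* Write $\Gamma=\Gamma(m,k)$. Every grid has a cell of length at least $1/k$, so $\Gamma>1$. Put $v=\lfloor(N+2m)/\Gamma\rfloor+1$, and fix $N$ so large that $v\le N-1$ and $N/v>c$. Take $K=N-1$, so that $\omega_\nu=\alpha_\nu+1$.

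Suppose that $e>vL+C$. Lemma 2(a) gives $\alpha_\nu(j)+1>j$ for all $\nu$ and all $j\le v$. Hence

$$A_\nu=\Big\{\min\Big\{1,\frac{\alpha_\nu(j)+2}{v}\Big\}:0\le j\le v\Big\}$$

contains $1$, and is a grid with at most $k$ points.

Given $x_\nu\ge0$ with $\sum_\nu x_\nu\le1$, put $j_\nu=\lfloor vx_\nu\rfloor$. Then $\alpha_\nu(j_\nu)+2>vx_\nu$, so $v\lceil x_\nu\rceil_{A_\nu}\le\alpha_\nu(j_\nu)+2$. As $J\le v$, Lemma 2(b) forces $J+N-\sum_\nu\alpha_\nu(j_\nu)>v$. Therefore

$$v\sum_\nu\big(\lceil x_\nu\rceil_{A_\nu}-x_\nu\big)\le\sum_\nu\big(\alpha_\nu(j_\nu)+2-j_\nu\big)<N-v+2m.$$

By (7), this implies $v\Gamma\le N+2m$, contrary to the choice of $v$. We conclude that $E_k^\star\le vL+C$. Lemma 1 gives $E_\infty\ge NL-C$, and (i) follows for large $L$.

For the remaining parts, Lemma 3 allows us to bound $E_k$ by bounding $e$ for ensembles with i.i.d. codewords. Their most probable mode sequences can be chosen constant. Then $\alpha_\nu(j)$ is a mode, and $\omega_\nu(j)=w(\alpha_\nu(j))$.

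*Part (ii).* Take $k=K=1$ and $N=m+1$, and suppose that $e>L+C$. Lemma 2(a) with $j=1$ shows that the single class of every user has mode $1$. Lemma 2(b) with $\underline j=\underline0$ then gives $e\le L+C$, a contradiction. Hence $E_1\le L+C$, while $E_2\ge(m+1)L-C$ by Lemma 1. Now let $L\to\infty$.

*Part (iii).* Take $m=k=K=2$ and $N=4$, and suppose that $e>2L+C$. Lemma 2(a) gives $\alpha_\nu(1)\ge1$ and $\alpha_\nu(2)=2$. Since $\alpha_\nu$ takes at most two values, there is $j_\nu\in\{0,1\}$ with $\alpha_\nu(j_\nu)\ge j_\nu+1$. Lemma 2(b) then gives $e\le(J+[2-J]^+)L+C=2L+C$, a contradiction. Hence $E_2\le2L+C$, while $E_3\ge4L-C$. Again let $L\to\infty$. ∎

## Appendix D: Proof of Proposition 5

Let $h$ be the binary entropy, and let $d(x)$ be the divergence of Bernoulli$(x)$ from Bernoulli$(1/5)$. If user 1 sends its source uncoded, the receiver recovers it from the erasure pattern, and user 2 sees an erasure channel with erasure probability $1/5$. With uniform inputs, the functions in (6) are

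$$E_0(\rho)=\min_x\{d(x)+\rho(1-x)\},\qquad E_s(\rho)=\max_y\{\rho h(y)-d(y)\}.\tag{23}$$

The optimizers are $x_\rho=(1+4\cdot2^{-\rho})^{-1}$ and $y_\rho=(1+4^{1/(1+\rho)})^{-1}$. Both increase from $1/5$ to $1/3$ on $[0,1]$. Since $h(1/5)<4/5$ and $h(1/3)>2/3$, there is $\rho^*\in(0,1)$ whose optimizers satisfy $h(y^*)=1-x^*$. By (6),

$$E^\star\ge E^\circ:=E_0(\rho^*)-E_s(\rho^*)=d(x^*)+d(y^*).$$

For $0<x<1$, let $y(x)\in(0,1/2)$ solve $h(y)=1-x$, and put $\psi(x)=d(x)+d(y(x))$. By (23) at $\rho^*$, we have $\psi\ge E^\circ$, with equality at $x^*$. As $\psi$ is smooth, there are $\eta_0,B>0$ such that $x^*+\eta_0<1/2$, $d(x^*+\eta_0)<E^\circ$, and

$$\psi(x)\le E^\circ+B(x-x^*)^2\qquad\text{on }[x^*,x^*+\eta_0].$$

Take any sequence of $k$-class ensembles. For each class of user 1, fix a most probable codeword weight, which has probability at least $1/(n+1)$. Along a subsequence, these weights divided by $n$ converge to $\beta_1,\dots,\beta_k$. Let $0<\eta\le\eta_0$ and $\lambda=\eta/(k+1)$. Some interval $(x-\lambda,x)\subset[x^*,x^*+\eta]$ contains no $\beta_i$. Put $\xi=x-\lambda/2$.

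Some class contains at least a fraction $1/k$ of the messages of user 1 that have weight $\lfloor n\xi\rfloor$. Along a further subsequence, its index $i$ is fixed. Call such a message *selected* if its codeword has the weight fixed for class $i$. The expected number of selected messages is $2^{nh(\xi)+o(n)}$, and each has probability $2^{-n(h(\xi)+d(\xi))+o(n)}$. There are two cases.

1. If $\beta_i\le x-\lambda$, the selected messages share at most $2^{nh(\beta_i)+o(n)}$ codewords. For each message of user 2, at most that many of them are decoded correctly. Since $h(\beta_i)<h(\xi)$, the exponent is at most $d(\xi)\le d(x^*+\eta_0)$.

2. If $\beta_i\ge x$, each selected message leaves at most $2^{n(1-x)+o(n)}$ possible outputs. For any $y\in(y(x),1/2)$, almost all messages of user 2 with weight $\lfloor ny\rfloor$ then cause an error. Letting $y\downarrow y(x)$ and using the convexity of $d$, the exponent is at most
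$$d(\xi)+d(y(x))\le\psi(x)-\frac{d'(x^*)\lambda}2\le E^\circ+B\eta^2-\frac{d'(x^*)\eta}{2(k+1)}.$$

Here $d'(x^*)>0$, because $x^*>1/5$. Choose $\eta=\min\{\eta_0,d'(x^*)/(4B)\}/(k+1)$. Both cases then give $E_k^\star\le E^\circ-c/k^2$, with $c>0$ independent of $k$. Finally, Propositions 2 and 3 give $E^\star\le(1+2/k)E^\circ$ for all $k$, so $E^\star=E^\circ$. ∎

## Appendix E

This appendix proves the two facts quoted in Section II-B. The first adapts the argument of [4, App. I] and [8, App. A] to $m$ users and arbitrary assignments.

**Lemma 3.** *The ensemble of an assignment $q$ satisfies $\bar\epsilon^n\le2^{-nE(q)+O(\log n)}$.*

*Proof:* Fix the set $\tau$ of users in error and the messages $\mathbf u_{\tau^c}$. Let $T$ range over products of type classes of the users in $\tau$. Together with $\mathbf u_{\tau^c}$, each $T$ determines types $\underline V$ and input distributions $\underline Q$. Let $\rho_T$ attain the corresponding maximum in (2) at the rates $H(V_\nu)$, and put $s_T=1/(1+\rho_T)\in[\frac12,1]$. With $\zeta=P_\tau^n(\mathbf u_\tau)W^n(\mathbf y|\underline{\mathbf x})$, define

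$$Z_T(\mathbf x_{\tau^c},\mathbf y)=\Big(\sum_{\mathbf u_\tau\in T}\sum_{\mathbf x_\tau}Q_\tau^n(\mathbf x_\tau)\,\zeta^{s_T}\Big)^{1/s_T}.$$

Suppose that the transmitted tuple lies in $T$ and has metric $\zeta$. A competitor that differs from it in every user of $\tau$ has codewords independent of the transmitted ones. By the union bound and Markov's inequality, some such competitor in $T'$ has metric at least $\zeta$ with probability at most

$$\min\{1,(Z_{T'}/\zeta)^{s_{T'}}\}\le(Z_{T'}/\zeta)^{1-s_T},$$

since $0\le1-s_T\le s_{T'}$. Multiplying by $Q_\tau^n(\mathbf x_\tau)\zeta$ and summing over $\mathbf u_\tau\in T$ and $\mathbf x_\tau$ gives $Z_T^{s_T}Z_{T'}^{1-s_T}\le Z_T+Z_{T'}$. Moreover,

$$\sum_{\mathbf x_{\tau^c},\mathbf y}Q_{\tau^c}^n(\mathbf x_{\tau^c})Z_T=|T|^{\rho_T}P_\tau^n(T)\,2^{-nE_{0,\tau}(\rho_T,\underline Q)}.$$

A type class has size at most $2^{nH(V)}$ and probability at most $2^{-nD(V\|P)}$, and there are polynomially many types. Averaging over $\mathbf u_{\tau^c}$ and summing over $T$, $T'$ and $\tau$ proves the lemma. ∎

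**Lemma 4.** *Let $m=2$, with two given input distributions per user. The exponent $E$ of [8, Prop. 1] is the supremum of $E(q)$ over two-class threshold assignments with these distributions. The bound $E_{\rm L}$ of [8] is the maximum of $E(q)$ over the four constant assignments.*

*Proof:* By [8, Lemma 3], the class source functions of [8] are

$$E_{s,i}(\rho,P,\gamma)=\min_{\lambda\ge0}\,(1+\rho)\log\sum_u\Big(P(u)\big(\gamma/P(u)\big)^{(-1)^i\lambda}\Big)^{\frac1{1+\rho}}.$$

Put $\theta=-\log\gamma$. By the Gibbs variational formula, the expression being minimized equals

$$\max_V\big\{\rho H(V)-D(V\|P)+(-1)^i\lambda(\ell(V)-\theta)\big\}.$$

By the minimax theorem, $E_{s,i}$ is the maximum of $\rho H(V)-D(V\|P)$ over $\{\ell\le\theta\}$ for $i=1$, and over $\{\ell\ge\theta\}$ for $i=2$. The latter set is the closure of class 2 whenever that class is nonempty, and an empty class 2 is represented by $\gamma=0$.

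For each $\tau$ and each pair of classes, the term in [8, Prop. 1] is therefore

$$\max_{\rho\in[0,1]}\min_{\underline V}\Big\{E_{0,\tau}(\rho,\underline Q)-\rho\sum_{\nu\in\tau}H(V_\nu)+\sum_\nu D(V_\nu\|P_\nu)\Big\},$$

with $\underline V$ ranging over the closures of these classes. The objective is continuous, convex in $\underline V$, and concave in $\rho$ [1, Th. 5.6.3]. Exchanging the two optimizations, and then minimizing over $\tau$ and the classes, gives (3). The bound $E_{\rm L}$ corresponds to $\gamma_\nu\in\{0,1\}$, that is, to constant assignments. ∎
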